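# Convex Versus Greedy Separable Nonnegative Matrix Factorization Under Gaussian Noise: Exact Thresholds in a Random Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable nonnegative matrix factorization is usually solved by greedy pursuit, such as the successive projection algorithm (SPA), or by a convex self-dictionary program. The convex program is believed to resist noise better, which motivated MERIT, the Frank-Wolfe solver of Nguyen, Fu and Wu. Its known guarantees, however, end before the noise in a column is as large as the signal. This work compares the two approaches under Gaussian noise.

Our main model has an $M\times K$ Gaussian basis with $K\le M$ proportional to $M$, polynomially many samples $N\ge 2K$, and diffuse mixtures. We show that the convex program finds all anchors at signal-to-noise ratios from just above $\rho^\star=2(\sqrt{\log N}+\sqrt{\log K})/\sqrt M$ up to $\sqrt M$. MERIT, started at the identity, does the same while storing $o(KN)$ coefficients. For uniform Dirichlet mixtures and $N=o(M^2/\log M)$, no algorithm succeeds below $\rho^\star$. When $\lim K/M<1$, the threshold of SPA is the same expression with $M-K$ in place of $M$. When $K=M$, SPA fails at every ratio $o(\log N)$.

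We also give a finite-sample guarantee for arbitrary bases. Finally, for an orthogonal equal-norm basis of fixed size, symmetric random mixtures and $N\log N=o(\sqrt M)$, we exhibit an advantage of $N^{1/4-o(1)}$ over SPA.

**Index Terms:** Separable NMF, self-dictionary, Frank-Wolfe, successive projection, phase transition.

## I. Introduction

Nonnegative matrix factorization (NMF) approximates a data matrix $\mathbf X\in\mathbb R^{M\times N}$ by a product $\mathbf W\mathbf H$ with inner dimension $K$. The problem becomes tractable under *separability* [2], [3], which says that every column of $\mathbf W$ occurs among the noiseless data. These columns are called anchors. They are the anchor words of topic models, the pure pixels of hyperspectral images and the pure nodes of networks.

Anchors are commonly found in one of two ways. Greedy methods, led by the *successive projection algorithm* (SPA) [4], [5], select one column at a time. Convex methods, known as *self-dictionary multiple measurement vectors* (SD-MMV), fit all the data at once by a row-sparse combination of the data [6]–[11]. They have $N^2$ variables, and the usual justification for this expense is better robustness.

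Nguyen, Fu and Wu [1] reduced the expense with a Frank-Wolfe (FW) method named MERIT. Their simulations support the belief in convex robustness. With $M=80$ and $N=200$, the success rate of SPA drops from $0.98$ to $0$ as $K$ grows from $40$ to $70$, while that of MERIT stays at $1$ [1, Table I]. They also remark that their worst-case theorems are pessimistic at such noise levels.

Other analyses leave the same gap. The guarantees for self-dictionary linear programs [9], [12] require each noise vector to be shorter than the distance separating the anchors. The tightness results for SPA in [13] use adversarial noise. Gaussian noise is treated in [14], which bounds the estimation error of SPA and of a denoised variant. To our knowledge, no exact recovery threshold under random noise was known for either SD-MMV or SPA.

**Contributions.** This work quantifies the advantage of the convex program under Gaussian noise and identifies two causes.

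- **An Optimal Threshold With Small Memory.** In the random model of Assumption 2, SD-MMV and MERIT succeed above an explicit signal-to-noise ratio (SNR) $\rho^\star$, which tends to zero. MERIT stores $o(KN)$ coefficients. Under a bound on $N$, every algorithm fails below $\rho^\star$, so even the leading constant is optimal (Theorem 2). For arbitrary $\mathbf W$ and $\mathbf H$ we give a finite-sample sufficient condition (Theorem 1).

- **The Exact Cost of Successive Projection.** In the same model, if $\lim K/M<1$, SPA behaves like an optimal method that has lost $K$ of its $M$ measurements. If $K=M$, it needs an SNR larger by a factor of order at least $\sqrt{M\log N}$. For $K=M$ and $N\ge M^2$, a polynomial gap remains under every invertible linear preconditioner (Theorem 3).

- **A Gain From Fitting All at Once.** For fixed $K$, an orthogonal equal-norm basis and symmetric random mixtures, stronger regularization makes SD-MMV pool evidence across samples. If $N\log N=o(\sqrt M)$, it then succeeds on an SNR window of multiplicative width $N^{1/4-o(1)}$ in which the first choice of SPA is already wrong (Theorem 4).

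**Notation.** We write $\mathbf x_\ell$ and $\mathbf X(n,:)$ for columns and rows, $\mathbf e_n$ for unit vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. Also, $\|\mathbf C\|_{\infty,1}=\sum_n\|\mathbf C(n,:)\|_\infty$, $u_+=\max\{u,0\}$ and $L=\log N$. The set $\mathcal S_\ell$ consists of the probability vectors $\mathbf z\in\mathbb R^N$ with $z_\ell=0$. The abbreviation "whp" means with probability tending to one.

## II. Problem Statement

### A. Separable NMF

We observe
$$\mathbf X=\mathbf Y+\mathbf V,\qquad \mathbf Y=\mathbf W\mathbf H,\qquad \mathbf H\ge\mathbf 0,\quad \mathbf 1^\top\mathbf H=\mathbf 1^\top, \tag{1}$$
where $2\le K<N$ and $\mathbf V$ has independent $\mathcal N(0,\sigma^2)$ entries. As in [1], the algorithms make no use of the sign of $\mathbf W$, so we leave it unrestricted.

**Assumption 1 (Separability).** Some $K$ columns of $\mathbf H$, indexed by $\mathcal K$, are the $K$ unit vectors.

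The task is to find $\mathcal K$ exactly.

### B. Greedy and Convex Methods

SPA selects the column of largest norm and projects all columns onto its orthogonal complement. It does this $K$ times.

The SD-MMV program [6], [10] is
$$\min_{\mathbf C\ge\mathbf 0,\ \mathbf 1^\top\mathbf C=\mathbf 1^\top}\ \tfrac12\|\mathbf X-\mathbf X\mathbf C\|_{\rm F}^2+\lambda\|\mathbf C\|_{\infty,1}. \tag{2}$$
We say that $\mathbf C$ *reveals* $\mathcal K$ if every row in $\mathcal K$ has a strictly larger $\ell_\infty$ norm than every other row.

MERIT [1, Algorithm 1] applies FW to a version of (2) smoothed with a parameter $\mu>0$. In iteration $t$, it updates every column by
$$j\in\arg\min_n\Big\{\mathbf x_n^\top(\mathbf X\mathbf c_\ell^t-\mathbf x_\ell)+\lambda\frac{\exp(c^t_{n\ell}/\mu)}{\sum_i\exp(c^t_{ni}/\mu)}\Big\},\qquad \mathbf c_\ell^{t+1}=(1-\eta_t)\mathbf c_\ell^t+\eta_t\mathbf e_j, \tag{3}$$
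where $\eta_t=2/(t+2)$. Let $D$ be the largest distance between two columns of $\mathbf X$. We always run its warm-start form up to an iteration $T$, with
$$t_0=\lceil 13D^2/\lambda\rceil,\qquad \mathbf C^{t_0}=\mathbf I,\qquad \mu\le\frac1{3\log(NT)}. \tag{4}$$
Each step adds at most one nonzero per column. The iterates therefore have at most $TN$ nonzeros, and the update needs $O(M+N)$ further storage besides $\mathbf X$.

### C. The Robustness Challenge

Define the anchor separation
$$\Delta=\min_{k\in\mathcal K}\ \min_{\mathbf z\in\mathcal S_k}\|\mathbf y_k-\mathbf Y\mathbf z\|.$$
It is at least the product $\kappa(\mathbf W)(1-d(\mathbf H))$ used in [1].

A noise vector has length about $\sigma\sqrt M$, so worst-case arguments need $\Delta\gtrsim\sigma\sqrt M$. For $N\ge2K$, the identifiability bound [1, Theorem 3] is informative only if $\Delta\gtrsim\sigma\sqrt{MN}$ and $\lambda<\|\mathbf W\|^2/K$. The memory bound [1, Theorem 4] requires $\lambda\ge\frac52N\|\mathbf W\|^2$, so the two cannot be used together. We will obtain both properties for a single $\lambda$, down to $\Delta\asymp\sigma(M\log N)^{1/4}$ when the mixtures are diffuse.

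## III. A Leave-One-Out Approach

### A. Warm-up: Solving SD-MMV for Small $\lambda$

Let
$$d_\ell=\min_{\mathbf z\in\mathcal S_\ell}\|\mathbf x_\ell-\mathbf X\mathbf z\|,\qquad d_{\min}=\min_\ell d_\ell .$$
Testing a column against the convex hull of other columns goes back to [3]. The link between $\|\mathbf C\|_{\infty,1}$ and the trace appears in [8], [11]. Together these ideas give the row norms of the solution in closed form.

**Lemma 1.** *If $0<\lambda\le d_{\min}^2/2$, every solution of (2) satisfies $\|\mathbf C(\ell,:)\|_\infty=1-\lambda/d_\ell^2$ for all $\ell$.*

*Proof.* Put $f_\ell(\mathbf c)=\frac12\|\mathbf x_\ell-\mathbf X\mathbf c\|^2+\lambda\mathbf e_\ell^\top\mathbf c$. Write a probability vector as $\mathbf c=(1-a)\mathbf e_\ell+a\mathbf z$ with $\mathbf z\in\mathcal S_\ell$. Then
$$f_\ell(\mathbf c)\ge f_\ell^\star+\tfrac12d_\ell^2\big(a-\lambda/d_\ell^2\big)^2,\qquad f_\ell^\star=\lambda-\frac{\lambda^2}{2d_\ell^2}, \tag{5}$$
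with equality when $\mathbf z$ attains $d_\ell$. Thus every minimizer of $f_\ell$ has $a=\lambda/d_\ell^2\le1/2$.

The objective of (2) is at least $\sum_\ell f_\ell(\mathbf c_\ell)$. A matrix whose columns minimize the $f_\ell$ has its row maxima on the diagonal, so its objective equals $\sum_\ell f_\ell^\star$. The solutions of (2) are therefore exactly these matrices. ∎

### B. Memory Efficiency of Frank-Wolfe

MERIT approaches the same row norms at a rate that does not involve $N$.

**Proposition 1.** *Let $0<\lambda\le d_{\min}^2/8$ and $T\ge t_0$. Under (4), for all $\ell$,*
$$\Big|\,\|\mathbf C^T(\ell,:)\|_\infty-(1-\lambda/d_\ell^2)\Big|\le\tfrac14\sqrt{t_0/T}.$$

The proof is in Appendix A. It remains to separate the distances $d_\ell$.

**Corollary 1.** *Let $s,\Gamma>0$. Suppose that $d_{\min}^2\ge0.8s$, and that $d_n^2\le3s$ and $d_k^2\ge d_n^2+\Gamma$ for all $k\in\mathcal K$ and $n\notin\mathcal K$. Then every solution of (2) with $0<\lambda\le s/10$ reveals $\mathcal K$. So does the MERIT iterate $\mathbf C^T$ with $\lambda=s/10$, if $T>3600\,t_0\max\{1,s/\Gamma\}^2$.*

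*Proof.* The first claim follows from Lemma 1. For $\lambda=s/10$ we have $\lambda/d_n^2-\lambda/d_k^2\ge\min\{\Gamma,s\}/(120s)$. This exceeds twice the error in Proposition 1. ∎

### C. The Gaussian Case With an Arbitrary Basis

**Definition 1.** Let $q\le1$ be an upper bound on $\|\mathbf h_n\|^2$ for $n\notin\mathcal K$. Let $\omega_r$ be the least number such that all columns of $\mathbf W$ lie within distance $\omega_r$ of one $r$-dimensional affine subspace. Set
$$\Xi=\sqrt{ML}+\min_{r\ge0}\big(r+\omega_r\sqrt L/\sigma\big).$$

A small $q$ means that each mixture is spread over many components.

**Theorem 1 (Arbitrary Basis, Identifiability and Memory).** *There are absolute constants $A_0,A_1,A_2$ with the following property. Let $\mathbf W,\mathbf H$ be deterministic and satisfy Assumption 1, and suppose that*
$$\Xi\le M/A_0,\qquad \Delta^2\ge\sigma^2(4Mq+A_1\Xi).$$
*With probability at least $1-1/N$, every solution of (2) with $0<\lambda\le\sigma^2M/10$ reveals $\mathcal K$. On the same event, MERIT with $\lambda=\sigma^2M/10$ reveals $\mathcal K$ for $T\ge A_2t_0\max\{1,\sigma^2M/\Delta^2\}^2$.*

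The proof is in Appendix B. No rank condition is imposed on $\mathbf W$. Taking the affine hull of $\mathbf W$ gives $\Xi\le\sqrt{ML}+K$, whatever its conditioning.

Taking $r=0$ gives $\Xi=O(\sqrt{ML})$ whenever the anchors have length $O(\sigma\sqrt M)$. If also $q=O(\sqrt{L/M})$, the requirement on $\Delta$ becomes $\Delta\gtrsim\sigma(ML)^{1/4}$. Every noise vector may then be longer than $\Delta$ by a factor of order $(M/L)^{1/4}$.

## IV. Exact Thresholds in a Random Model

We now study a Gaussian version of the experiment in [1, Table I].

**Assumption 2 (Random Model).** As $M\to\infty$, we have $K\le M$, $K/M\to\alpha\in(0,1]$ and $2K\le N\le M^{O(1)}$. The noise has $\sigma=1$, and $\mathbf W$ has independent $\mathcal N(0,\rho)$ entries with $\rho>0$. The set $\mathcal K$ is uniformly random. The other columns of $\mathbf H$ are independent draws from a permutation-invariant law on the simplex with $\|\mathbf h\|^2\le q$, where $q\to0$. All these ingredients are independent.

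Thus $\rho$ is the SNR of an anchor. Uniform Dirichlet mixtures are covered with $q=3/K$: all their columns obey this bound whp, and conditioning on it preserves permutation invariance. Define
$$\rho^\star=\frac{2\big(\sqrt{\log N}+\sqrt{\log K}\big)}{\sqrt M}.$$

### A. The Convex Program Is Optimal

**Theorem 2 (Convex Threshold, Memory Efficiency).** *Suppose that Assumption 2 holds, and fix $\varepsilon\in(0,1)$.*

*(a) Let $(1+\varepsilon)\rho^\star\le\rho\le\sqrt M$. Whp, every solution of (2) with $0<\lambda\le M/10$ reveals $\mathcal K$. Whp, MERIT with $\lambda=M/10$ reveals $\mathcal K$ at an iteration*
$$T=O\big((1+\rho)\max\{1,(\varepsilon\rho)^{-2}\}\big)=o(K),$$
*and so stores $o(KN)$ coefficients. Both claims also hold if the entries of $\mathbf W$ are i.i.d. uniform on an interval, with variance $\rho$.*

*(b) Let $\rho\le(1-\varepsilon)\rho^\star$ and $(q-1/K)^2N\log N\to0$. Then every estimator outputs $\mathcal K$ with probability tending to zero.*

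The proof is in Appendix C. For uniform Dirichlet mixtures, the condition in (b) reads $N=o(M^2/\log M)$. For mixtures at the center of the simplex, it holds for every $N$. At any fixed SNR, part (a) needs only $O(N)$ coefficients.

In this symmetric model, sorting the column norms also attains $\rho^\star$. That rule fails for general $\mathbf W$ even without noise. Theorem 2 shows that the general-purpose program of Theorem 1 gives up nothing to it.

The difficulty is that the program overfits. It lowers $d_\ell^2$ by using columns whose noise happens to correlate with $\mathbf v_\ell$, and the reduction is of the same order as the signal $\rho^\star M$. We show that the reduction has the same leading term for every column, so it cancels from the ranking.

### B. Successive Projection Loses $K$ Dimensions

**Theorem 3 (Greedy Threshold).** *Suppose that Assumption 2 holds, and fix $\varepsilon\in(0,1)$.*

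*(a) Let $\alpha<1$ and*
$$\rho_{\rm SPA}=\frac{2\big(\sqrt{\log N}+\sqrt{\log K}\big)}{\sqrt{M-K}}.$$
*SPA outputs $\mathcal K$ whp if $\rho\ge(1+\varepsilon)\rho_{\rm SPA}$. It fails whp if $\rho\le(1-\varepsilon)\rho_{\rm SPA}$.*

*(b) If $K=M$ and $\rho=o(\log N)$, SPA fails whp.*

*(c) If $K=M$, $N\ge M^2$ and $\rho\le1/2$, then whp SPA fails on $\mathbf Q\mathbf X$ for every invertible $\mathbf Q$.*

The proof is in Appendix D. The thresholds in Theorems 2 and 3(a) differ by the factor $(1-\alpha)^{-1/2}$, which agrees with the trend in [1, Table I]. The reason is that SPA postpones the anchors weakened by noise. When it reaches them, only about $M-K$ dimensions remain in which to recognize them.

In (c), $\mathbf Q$ may depend on the data, so the ellipsoidal preconditioner of [15] is included. Principal component reduction to $K$ dimensions is only a rotation when $K=M$.

## V. Pooling Across Samples via Stronger Regularization

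For small $\lambda$, the program decouples over columns. For larger $\lambda$, many entries of a row reach the row maximum together, and the row norm collects information from all of them. This helps even when $K$ is fixed and $\mathbf W$ is perfectly conditioned.

For a standard Gaussian $g$, let $\psi(u)=\mathbb E(g-u)_+$. Put $p=-\psi'(1)\approx0.159$ and $\phi=\psi''(1)\approx0.242$. Let $\bar{\mathbf y}$ be the mean column of $\mathbf Y$, and define
$$s_n=\frac1{NM}\sum_{\ell=1}^N\langle\mathbf y_n-\bar{\mathbf y},\mathbf y_\ell-\bar{\mathbf y}\rangle^2 .$$

**Theorem 4 (Pooling).** *Let $\sigma=1$, $N\to\infty$, $N\log N=o(\sqrt M)$ and $\lambda=M+\psi(1)N\sqrt M$.*

*(a) Let $\mathbf Y$ be deterministic with $\max_n\|\mathbf y_n-\bar{\mathbf y}\|^2\le\theta\sqrt M$, where $(L/N)^{1/4}\ll\theta\ll1$. Whp, (2) has a unique solution, and uniformly in $n$,*
$$\|\mathbf C(n,:)\|_\infty=\frac1N+\frac1{\sqrt M}\Big(1+\psi(1)+\frac{\phi}{2p}s_n+o(\theta^2)\Big).$$

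*(b) Let Assumption 1 hold with $K$ fixed and $\mathbf W^\top\mathbf W=\rho M\mathbf I$. Draw the non-anchor columns of $\mathbf H$ independently, and independently of $\mathbf V$, from a fixed permutation-invariant law that is not a point mass and has $\|\mathbf h\|^2\le q<1$. Suppose that*
$$\frac{(\log N/N)^{1/4}}{\sqrt M}\ll\rho\ll\frac1{\sqrt M}.$$
*Whp, the solution of (2) reveals $\mathcal K$, while the column of largest norm is not an anchor.*

The proof is in Appendix E. Part (b) includes nonnegative bases with disjoint supports. For $N=M^{1/2-o(1)}$, the convex program succeeds at $\rho=M^{-5/8+o(1)}$. SPA and its nonnegative variant [16] fail at their first step throughout the window, before any error can propagate.

We do not claim that the convex program is optimal in this regime. The comparison is with greedy methods applied to $\mathbf X$ itself, without spectral denoising.

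## VI. Conclusion

Under Gaussian noise, the convex self-dictionary program has two provable advantages over SPA. With many components, it keeps the dimensions that SPA projects away. This lets MERIT reach the statistical threshold of the random model, in the range of Theorem 2(b), with $o(KN)$ coefficients. With few components and $N\log N=o(\sqrt M)$, it can pool evidence across samples.

The lower bounds in Theorems 2 and 3 are proved only for a centered Gaussian basis. Their extension to other bases, and that of Theorem 4 to $N\gtrsim\sqrt M$, remain open.

## References

[1] T. Nguyen, X. Fu, and R. Wu, "Memory-efficient convex optimization for self-dictionary separable nonnegative matrix factorization: A Frank-Wolfe approach," arXiv:2109.11135, 2021.

[2] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" *NIPS*, 2003.

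[3] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," *STOC*, 2012.

[4] M. C. U. Araújo *et al.*, "The successive projections algorithm for variable selection in spectroscopic multicomponent analysis," *Chemom. Intell. Lab. Syst.*, 2001.

[5] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[6] E. Esser, M. Möller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, 2012.

[7] E. Elhamifar, G. Sapiro, and R. Vidal, "See all by looking at a few: Sparse modeling for finding representative objects," *CVPR*, 2012.

[8] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp, "Factoring nonnegative matrices with linear programs," *NIPS*, 2012.

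[9] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, 2014.

[10] X. Fu and W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Process. Lett.*, 2016.

[11] N. Gillis and R. Luce, "A fast gradient method for nonnegative sparse regression with self-dictionary," *IEEE Trans. Image Process.*, 2018.

[12] T. Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863, 2021.

[13] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," arXiv:2411.16195, 2024.

[14] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," *ICLR*, 2024.

[15] N. Gillis and S. A. Vavasis, "Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization," *SIAM J. Optim.*, 2015.

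[16] N. Gillis, "Successive nonnegative projection algorithm for robust nonnegative blind source separation," *SIAM J. Imaging Sci.*, 2014.

[17] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[20] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[21] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, 2018.

## Appendix A: Proof of Proposition 1

We use the analysis of FW with an inexact oracle [17]. Let $\epsilon_\ell^t=f_\ell(\mathbf c_\ell^t)-f_\ell^\star$. Since $D^2\ge d_{\min}^2\ge8\lambda$, we have $T\ge t_0\ge104$.

We claim that $\epsilon_\ell^t\le d_\ell^2/50$ for all $\ell$ and $t_0\le t\le T$. Initially, $\epsilon_\ell^{t_0}=\lambda^2/(2d_\ell^2)\le d_\ell^2/128$.

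Suppose the claim holds at $t$. By (5), $1-c^t_{\ell\ell}\le\frac18+\frac15<\frac13$. Hence diagonal entries exceed $2/3$ and all others are below $1/3$. The fraction in (3) then differs from $1_{\{n=\ell\}}$ by at most $Ne^{-1/(3\mu)}\le1/T$. So the index $j$ minimizes the entries of $\nabla f_\ell(\mathbf c_\ell^t)$ up to an error $2\lambda/T$. Convexity and $\|\mathbf x_j-\mathbf X\mathbf c_\ell^t\|\le D$ give
$$\epsilon_\ell^{t+1}\le(1-\eta_t)\epsilon_\ell^t+\eta_t\Big(\frac{D^2}{t+2}+\frac{2\lambda}T\Big). \tag{6}$$
The last bracket is at most $d_\ell^2(\frac1{104}+\frac1{416})<d_\ell^2/50$, which proves the claim.

Multiplying (6) by $(t+1)(t+2)$ and summing gives
$$\epsilon_\ell^T\le\frac{t_0}T\epsilon_\ell^{t_0}+\frac{2D^2+2\lambda}T.$$
Therefore
$$\frac{2\epsilon_\ell^T}{d_\ell^2}\le\frac{t_0}T\Big(\frac1{64}+\frac1{26}+\frac1{208}\Big)\le\frac{t_0}{16T}.$$
The row maxima lie on the diagonal, so (5) finishes the proof. ∎

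## Appendix B: Proof of Theorem 1

Rescale so that $\sigma=1$. All implied constants in this appendix are absolute. Choose $r$ and an affine subspace $\mathbf m+S$ attaining the minimum in $\Xi$. Let $\mathbf P_S$ be the projector onto $S$, and put $\mathbf w_k'=(\mathbf I-\mathbf P_S)(\mathbf w_k-\mathbf m)$.

The hypothesis on $\Xi$ gives $L\le M$. By Gaussian concentration, Bernstein's inequality [18] and a union bound, with probability at least $1-1/N$,
$$\big|\langle\mathbf v_n,\mathbf v_\ell\rangle-M1_{\{n=\ell\}}\big|=O(\sqrt{ML}) \tag{7}$$
for all $n,\ell$, and
$$\|\mathbf P_S\mathbf v_n\|=O(\sqrt{r+L}),\qquad|\langle\mathbf w_k',\mathbf v_n\rangle|=O(\omega_r\sqrt L)$$
for all $k,n$.

For $\mathbf z\in\mathcal S_\ell$ and $\mathbf u=\mathbf y_\ell-\mathbf Y\mathbf z$,
$$\|\mathbf x_\ell-\mathbf X\mathbf z\|^2=\|\mathbf u\|^2+2\langle\mathbf u,\mathbf v_\ell-\mathbf V\mathbf z\rangle+\|\mathbf v_\ell-\mathbf V\mathbf z\|^2. \tag{8}$$
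By (7), the last term is $M(1+\|\mathbf z\|^2)+O(\sqrt{ML})$. The vector $\mathbf u$ combines the columns of $\mathbf W$ with coefficients of sum zero and $\ell_1$ norm at most two. The absolute value of the middle term is therefore at most
$$O\big(\|\mathbf u\|\sqrt{r+L}+\omega_r\sqrt L\big)\le\tfrac12\|\mathbf u\|^2+O(\Xi).$$

It follows that $d_\ell^2\ge M-O(\Xi)$ for all $\ell$, and $d_k^2\ge M+\Delta^2/2-O(\Xi)$ for $k\in\mathcal K$. For $n\notin\mathcal K$, place the weights $\mathbf h_n$ on the anchors. Then $\mathbf u=\mathbf 0$, so
$$d_n^2\le M(1+q)+O(\sqrt{ML}). \tag{9}$$
For large enough $A_0$ and $A_1$, Corollary 1 applies with $s=M$ and $\Gamma=\Delta^2/4$. ∎

## Appendix C: Proof of Theorem 2

We need two standard properties of chi-square variables.

**Fact 1.** *Let $Q_m=g_1^2+\dots+g_m^2$, with independent standard Gaussians $g_i$.*

*(i) For $u>0$, each of the following events has probability at most $e^{-u}$:*
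$$\sup_{m\ge m_0}\frac{Q_m}m>1+2\sqrt{\frac u{m_0}}+\frac{2u}{m_0},\qquad \inf_{m\ge m_0}\frac{Q_m}m<1-2\sqrt{\frac u{m_0}}.$$

*(ii) If $n\to\infty$ and $\log n=O(\log m)$, the maximum and minimum of $n$ independent copies of $Q_m$ are whp $m\pm(2+o(1))\sqrt{m\log n}$.*

For $m=m_0$, part (i) is the Chernoff bound of [19, Lemma 1]. Doob's inequality extends it to all $m\ge m_0$, because $Q_m/m$ is a reverse martingale. Part (ii) follows from Cramér's moderate deviation theorem [20, Ch. VIII].

The next lemma computes the amount of overfitting. Put
$$\Omega_\ell(\mathbf z)=2\langle\mathbf v_\ell,\mathbf V\mathbf z\rangle-\|\mathbf V\mathbf z\|^2,\qquad\tau=\sqrt{2\log(N/\sqrt M)}.$$

**Lemma 2.** *Under Assumption 2, whp the following hold for all $\ell$. Every $\mathbf z\in\mathcal S_\ell$ satisfies*
$$\Omega_\ell(\mathbf z)\le2\tau\sqrt M+O(\sqrt M L^{1/4}).$$
*Some $\mathbf z\in\mathcal S_\ell$ supported outside $\mathcal K$ satisfies*
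$$\Omega_\ell(\mathbf z)\ge2\tau\sqrt M-O(\sqrt M).$$

*Proof.* Whp (7) holds, and so $\|\mathbf v_\ell\|=\sqrt M+O(\sqrt L)$. Given $\mathbf v_\ell$, the variables $\zeta_n=\langle\mathbf v_n,\mathbf v_\ell\rangle/\|\mathbf v_\ell\|$, $n\ne\ell$, are independent standard Gaussians.

*Upper bound.* We have $\mathbb E\sum_n(\zeta_n-\tau)_+^2\le Ne^{-\tau^2/2}=\sqrt M$. The square root of this sum is a $1$-Lipschitz function of $(\zeta_n)$. Whp it is therefore at most $2M^{1/4}$ for every $\ell$. By the Cauchy–Schwarz inequality,
$$\langle\mathbf v_\ell,\mathbf V\mathbf z\rangle\le\|\mathbf v_\ell\|\big(\tau+2M^{1/4}\|\mathbf z\|\big).$$
By (7),
$$\|\mathbf V\mathbf z\|^2\ge L^{-1/4}\|\mathbf V\mathbf z\|^2\ge L^{-1/4}M\|\mathbf z\|^2-O(\sqrt ML^{1/4}).$$
Maximizing the resulting quadratic in $\|\mathbf z\|$ proves the first claim.

*Lower bound.* The probability that $\zeta_n\ge\tau-1$ is at least a constant times $e^{\tau/2}\sqrt M/N$, and $\tau\to\infty$. By a Chernoff bound, whp every $\ell$ has $\lceil\sqrt M\rceil$ non-anchors $n\ne\ell$ with $\zeta_n\ge\tau-1$. Let $\mathbf z$ be uniform on the first $\lceil\sqrt M\rceil$ of them. Then $\langle\mathbf v_\ell,\mathbf V\mathbf z\rangle\ge(\tau-1)\|\mathbf v_\ell\|$.

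The component of $\mathbf V\mathbf z$ along $\mathbf v_\ell$ has squared length $O(L)$. The components of the $\mathbf v_n$ orthogonal to $\mathbf v_\ell$ are independent of the selection. Their average thus has squared length distributed as $Q_{M-1}/\lceil\sqrt M\rceil$. Hence whp $\|\mathbf V\mathbf z\|^2=O(\sqrt M)$ for every $\ell$, which proves the second claim. ∎

### Part (a)

The quantities $d_\ell$ and $D$ are translation invariant, so we may assume that the entries of $\mathbf W$ have mean zero. Put $\gamma^2=\rho M$. For Gaussian or uniform entries, whp
$$\max_{j,k}\big|\langle\mathbf w_j,\mathbf w_k\rangle-\gamma^21_{\{j=k\}}\big|=o(\gamma^2),\qquad\max_{k,n}|\langle\mathbf w_k,\mathbf v_n\rangle|=O(\gamma\sqrt L).$$
In the stated range of $\rho$, the quantity $\gamma\sqrt L$ is both $o(\gamma^2)$ and $o(M)$. Equations (7)–(9) give $d_{\min}^2\ge0.8M$, and $d_n^2\le3M$ for $n\notin\mathcal K$. Moreover, (8) gives, uniformly in $\ell$ and $\mathbf z\in\mathcal S_\ell$,
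$$\|\mathbf x_\ell-\mathbf X\mathbf z\|^2=\gamma^2\|\mathbf h_\ell-\mathbf H\mathbf z\|^2+\|\mathbf v_\ell\|^2-\Omega_\ell(\mathbf z)+o(\gamma^2).$$

For an anchor, $\|\mathbf h_\ell-\mathbf H\mathbf z\|\ge1-\sqrt q$ for all $\mathbf z\in\mathcal S_\ell$. For a non-anchor and the vector $\mathbf z$ of Lemma 2, this norm is at most $2\sqrt q$. Since $\gamma^2\ge\sqrt{ML}$, Lemma 2 and Fact 1(ii) yield
$$\min_{k\in\mathcal K}d_k^2\ge M-2\tau\sqrt M+\gamma^2-2\sqrt{M\log K}-o(\gamma^2),$$
$$\max_{n\notin\mathcal K}d_n^2\le M-2\tau\sqrt M+2\sqrt{M\log N}+o(\gamma^2).$$

The difference is at least $(\rho-\rho^\star)M-o(\gamma^2)\ge\varepsilon\rho M/3$. Apply Corollary 1 with $s=M$, noting that $t_0=O(D^2/M)=O(1+\rho)$. For fixed $\varepsilon$, the resulting $T$ is $O(M/L+\sqrt M)=o(K)$.

### Part (b)

As in exact support recovery for Gaussian means [21], we compare the weakest anchor with the strongest non-anchor.

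*Step 1: central mixtures.* Suppose first that every non-anchor has $\mathbf h=\mathbf 1/K$. Give the estimator $\bar{\mathbf w}=\mathbf W\mathbf 1/K$ as side information. It is independent of $\mathbf W-\bar{\mathbf w}\mathbf 1^\top$, $\mathbf V$ and $\mathcal K$.

Given $\mathcal K$, the rows of $\mathbf X-\bar{\mathbf w}\mathbf 1^\top$ are independent $\mathcal N(\mathbf 0,\mathbf I+\rho\boldsymbol\Pi_{\mathcal K})$ vectors. Here $\boldsymbol\Pi_{\mathcal K}$ projects onto the vectors of sum zero supported on $\mathcal K$. The posterior probability of a candidate set $\mathcal J$ is therefore strictly increasing in its scatter
$$\|\mathbf X\boldsymbol\Pi_{\mathcal J}\|_{\rm F}^2=\sum_{n\in\mathcal J}\|\mathbf x_n-\bar{\mathbf x}_{\mathcal J}\|^2,$$
where $\bar{\mathbf x}_{\mathcal J}$ is the mean over $\mathcal J$. The posterior mode maximizes the probability of success. It suffices to show that whp $\mathcal K$ does not maximize the scatter.

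Let $\mathbf m_k=\bar{\mathbf x}_{\mathcal K\setminus\{k\}}$. Replacing $k\in\mathcal K$ by $n\notin\mathcal K$ changes the scatter by
$$\frac{K-1}K\Big(\|\mathbf x_n\|^2-\|\mathbf x_k\|^2-2\langle\mathbf x_n-\mathbf x_k,\mathbf m_k\rangle\Big). \tag{10}$$
Whp, $\bar{\mathbf w}$ and all $\mathbf m_k$ have norm $O(1)$. Since $\mathbf m_k$ is independent of $\mathbf x_k$ and $\mathbf v_n$, whp all inner products in (10) are $O(\sqrt L)$. Likewise, $\|\mathbf x_n\|^2=\|\mathbf v_n\|^2+O(\sqrt L)$ for all non-anchors.

The squared anchor norms are independent copies of $(1+\rho)Q_M$. By Fact 1(ii),
$$\max_{n\notin\mathcal K}\|\mathbf x_n\|^2-\min_{k\in\mathcal K}\|\mathbf x_k\|^2\ge(\rho^\star-\rho)M-o(\sqrt{ML}).$$
Thus whp (10) is positive for some pair.

*Step 2: general mixtures.* Put $\tilde q=q-1/K$, so that $\|\mathbf h-\mathbf 1/K\|^2\le\tilde q$. Condition on $\mathcal K$, $\mathbf W$ and the anchor columns of $\mathbf X$. Whp, $\|\mathbf W\|^2=O(\rho M)=O(\sqrt{ML})$.

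The chi-square divergence of the law of one non-anchor from $\mathcal N(\bar{\mathbf w},\mathbf I)$ is $\mathbb Ee^\xi-1$, where
$$\xi=(\mathbf h-\mathbf 1/K)^\top\mathbf W^\top\mathbf W(\mathbf h'-\mathbf 1/K)$$
and $\mathbf h,\mathbf h'$ are independent draws. By permutation invariance, $\mathbf h$ has mean $\mathbf 1/K$ and covariance $\beta(\mathbf I-\mathbf 1\mathbf 1^\top/K)$ with $\beta\le\tilde q/(K-1)$. Hence
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\frac{\|\mathbf W\|^4\tilde q^2}{K-1}=O(L\tilde q^2),\qquad|\xi|\le\|\mathbf W\|^2\tilde q=o(1).$$

The divergence is thus $O(L\tilde q^2)=o(1/N)$. Since the non-anchors are conditionally independent, the joint law of $(\mathbf X,\mathcal K)$ is within total variation $o(1)$ of the law in Step 1. ∎

## Appendix D: Proof of Theorem 3

Run SPA on the anchor columns alone. For $0\le j<K$, let $\mathbf P_j$ be the residual projector after $j$ selections, and let $B_j$ be the squared residual of the next selected anchor. Up to ties of probability zero, SPA succeeds on the full data exactly when
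$$B_j>\max_{n\notin\mathcal K}\|\mathbf P_j\mathbf x_n\|^2\qquad\text{for all }j<K. \tag{11}$$
The following is a pivoted form of the Bartlett decomposition.

**Lemma 3.** *Let $g_{ki}$, $k\le K$, $i\le M$, be independent standard Gaussians, and let $r_k(j)=(1+\rho)\sum_{i>j}g_{ki}^2$. At each time $j=0,\dots,K-1$, remove the remaining index with the largest $r_k(j)$. The sequence of winning values has the law of $(B_0,\dots,B_{K-1})$.*

*Proof.* The anchor columns are independent $\mathcal N(\mathbf 0,(1+\rho)\mathbf I)$ vectors. Condition on the first $j$ selected vectors and on all residual norms up to time $j$. We claim that the remaining residuals have independent uniform directions in the range of $\mathbf P_j$.

This holds for $j=0$. The next selection depends only on the norms. Projecting out the selected direction removes independent ${\rm Beta}(\frac12,\frac{M-j-1}2)$ fractions of the other squared norms, and leaves independent uniform directions. This proves the claim by induction. The tail sums $r_k(j)$ have the same initial law and the same transitions. ∎

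The noise of the non-anchors is independent of $\mathbf Y$ and of all $\mathbf P_j$. So whp $|\langle\mathbf v_n,\mathbf P_j\mathbf y_n\rangle|=O(\sqrt L\,\|\mathbf P_j\mathbf y_n\|)$ and $\|\mathbf y_n\|^2\le2\rho Mq$ for all $j$ and $n\notin\mathcal K$. Consequently,
$$-O(L)\le\|\mathbf P_j\mathbf x_n\|^2-\|\mathbf P_j\mathbf v_n\|^2\le4\rho Mq+O(L). \tag{12}$$

### Part (a): Success

Put $m_0=M-K$. The projectors are nested, so the values $\|\mathbf P_j\mathbf v_n\|^2$ are partial sums of squared independent Gaussians. Apply Fact 1(i) to each non-anchor with $u=\log N+\sqrt L$, and to each row of the array with $u=\log K+\sqrt L$. With (12), whp for all $j<K$,
$$\frac{B_j}{M-j}\ge(1+\rho)\Big(1-(2+o(1))\sqrt{\tfrac{\log K}{m_0}}\Big),$$
$$\max_{n\notin\mathcal K}\frac{\|\mathbf P_j\mathbf x_n\|^2}{M-j}\le1+(2+o(1))\sqrt{\tfrac{\log N}{m_0}}+o(\rho).$$
These imply (11) when $\rho\ge(1+\varepsilon)\rho_{\rm SPA}$.

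### Part (a): Failure

In the array of Lemma 3, put $S_k(j)=\sum_{i>j}(g_{ki}^2-1)$. Let $k^\star$ minimize $S_k(K-1)$ over all $k$. This choice is independent of the entries with $i<K$. By Kolmogorov's inequality, whp
$$\max_{j<K}|S_{k^\star}(j)-S_{k^\star}(K-1)|\le\sqrt ML^{1/4}.$$
Together with Fact 1(ii), this gives a deterministic $b=(2-o(1))\sqrt{m_0\log K}$ such that whp $S_{k^\star}(j)\le-b$ for all $j<K$.

When $k^\star$ is removed, say at time $j$, all $K-j$ remaining indices satisfy $S_k(j)\le-b$. By Kolmogorov's inequality, a given index ever reaches $-b$ with probability at most $2M/b^2=o(1)$. Markov's inequality shows that whp $K-j=o(K)$.

By Lemma 3, whp there is therefore a time $j=K-o(K)$ at which
$$B_j\le m+\rho m-b,\qquad m=M-j=(1+o(1))m_0.$$
Take the first such time. It depends only on the anchor columns. Fact 1(ii) and (12) then give, whp,
$$\max_{n\notin\mathcal K}\|\mathbf P_j\mathbf x_n\|^2\ge m+(2-o(1))\sqrt{m_0\log N}.$$
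For $\rho\le(1-\varepsilon)\rho_{\rm SPA}$, this exceeds $B_j$, and (11) fails.

### Part (b)

Now $K=M$ and $r_k(K-1)=(1+\rho)g_{kM}^2$. Index $k$ is removed last exactly when, at every earlier time, its value is below the winning value of the process run without $k$. Given all other entries, this event is decreasing in $g_{kM}^2$. Hence
$$\Pr(k\text{ is last},\ g_{kM}^2>u)\le\Pr(k\text{ is last})\Pr(Q_1>u).$$
Summing over $k$ shows that $B_{K-1}$ is stochastically at most $(1+\rho)Q_1$. It is therefore whp below $L$.

Given $\mathbf Y$ and the anchor columns, the last residuals of the non-anchors are independent Gaussians of variance one. Each square is stochastically at least $Q_1$, so their maximum whp exceeds $L$. Thus (11) fails.

### Part (c)

Let $\mathbf u_k$ be a unit normal to the span of the anchor columns other than $k$. Suppose that SPA succeeds on $\mathbf Q\mathbf X$ and selects $k$ last. The last residual norms are proportional to $|\mathbf u_k^\top\mathbf x_n|$, whatever $\mathbf Q$ is. Hence
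$$|\mathbf u_k^\top\mathbf x_k|\ge\max_{n\notin\mathcal K}|\mathbf u_k^\top\mathbf x_n|.$$

For each $k$, we have $\mathbf u_k^\top\mathbf x_k\sim\mathcal N(0,1+\rho)$, and the right side is controlled as in part (b). Compare the squares of both sides with $1.8L$. The probability that the inequality holds for some $k$ is at most
$$K\Pr(Q_1\ge1.2L)+K\Pr(Q_1\le1.8L)^{N-K}\le2KN^{-0.6}+K\exp(-N^{0.1-o(1)}).$$
This tends to zero because $K\le\sqrt N$. ∎

## Appendix E: Proof of Theorem 4

### Part (a)

The program is translation invariant, so assume $\bar{\mathbf y}=\mathbf 0$. Write
$$\mathbf X^\top\mathbf X=M\mathbf I+\sqrt M\,\mathbf Z,\qquad a_{n\ell}=\langle\mathbf y_n,\mathbf y_\ell\rangle/\sqrt M .$$
Then $|a_{n\ell}|\le\theta$, $\sum_\ell a_{n\ell}=0$ and $s_n=\frac1N\sum_\ell a_{n\ell}^2\le\theta^2$. Note that $\sqrt{L/N}=o(\theta^2)$. We construct a point satisfying the optimality conditions.

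*Step 1: estimates on $\mathbf Z$.* Each estimate below fails with probability $O(N^{-3})$, and we use $O(N^2)$ of them.

First, all entries of $\mathbf Z$ are $O(\sqrt L)$. Thus $\|\mathbf Z\|=o(\sqrt M)$, the program is strictly convex, and its solution is unique.

Given $\mathbf x_n$, the entries $Z_{n\ell}$, $\ell\ne n$, are independent Gaussians. Their means are $a_{n\ell}+\langle\mathbf v_n,\mathbf y_\ell\rangle/\sqrt M$, and their standard deviation is $\|\mathbf x_n\|/\sqrt M$. Since $N\le\sqrt M$, these equal $a_{n\ell}$ and $1$ up to errors $O(\sqrt{L/N})$. It follows that
$$\frac1N\sum_\ell Z_{n\ell}=o(\theta^2). \tag{13}$$
For deterministic numbers $u_\ell=O(\theta^2)$ with mean $\bar u$, Gaussian concentration and Taylor's theorem give
$$\begin{aligned}\frac1N\sum_{\ell\ne n}(Z_{n\ell}-1-u_\ell)_+&=\frac1N\sum_\ell\psi(1+u_\ell-a_{n\ell})+o(\theta^2)\\&=\psi(1)-p\bar u+\frac\phi2s_n+o(\theta^2).\end{aligned} \tag{14}$$
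Since $\mathbf Z$ is symmetric, (13) and (14) also hold for columns.

Let $f(z)=\min\{z,1\}+\psi(1)$. This function is $1$-Lipschitz and has mean zero under the standard Gaussian law. Define $U^0_{n\ell}=f(Z_{n\ell})$ for $n\ne\ell$, and $U^0_{nn}=1+\psi(1)$.

Fix $n\ne\ell$ and condition on $\mathbf x_n,\mathbf x_\ell$. The products $Z_{ni}f(Z_{i\ell})$, $i\notin\{n,\ell\}$, are independent and have bounded subexponential norms. By Gaussian integration by parts, each has mean
$$\mathbb EZ_{ni}\,\mathbb Ef(Z_{i\ell})+{\rm Cov}(Z_{ni},Z_{i\ell})\,\mathbb Ef'(Z_{i\ell})=O(\theta^2),$$
because the covariance equals $Z_{n\ell}/\sqrt M$. Bernstein's inequality yields
$$|(\mathbf Z\mathbf U^0)_{n\ell}|=O(N\theta^2+\sqrt{NL}+L)=O(N\theta^2),\qquad n\ne\ell. \tag{15}$$

*Step 2: optimality conditions.* Let $\mathbf J=\mathbf 1\mathbf 1^\top$. For a matrix $\mathbf U$ and vectors $\mathbf b,\boldsymbol\nu\in\mathbb R^N$, define
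$$\mathbf R=\mathbf Z\mathbf J/N+\mathbf Z\mathbf U/\sqrt M,\qquad\mathbf G=\sqrt M\,\mathbf I+\mathbf Z-\mathbf R,$$
$$U'_{n\ell}=\psi(1)+\min\{G_{n\ell}-\nu_\ell,\,1+b_n\},\qquad\pi_{n\ell}=(G_{n\ell}-\nu_\ell-1-b_n)_+,$$
$$F_n=\frac1N\Big(\sum_\ell\pi_{n\ell}-\frac\lambda{\sqrt M}\Big),\qquad E_\ell=\frac1N\sum_nU'_{n\ell}.$$

Suppose that $\mathbf U'=\mathbf U$, that all $F_n$ and $E_\ell$ vanish, and that $\mathbf C=\mathbf J/N+\mathbf U/\sqrt M$ has positive entries. Then $\mathbf C$ is feasible, and
$$\mathbf X^\top\mathbf X(\mathbf I-\mathbf C)=\sqrt M(\mathbf G-\mathbf U)-M\mathbf J/N.$$
Up to a constant in each column, the right side equals $\sqrt M\boldsymbol\pi$. This matrix is nonnegative, is supported on the row maxima of $\mathbf C$, and has row sums $\lambda$. It is therefore a subgradient of $\lambda\|\cdot\|_{\infty,1}$ at $\mathbf C$, and $\mathbf C$ solves (2).

*Step 3: existence.* Let $\bar s$ be the mean of the $s_n$, and put
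$$b_n^\star=\frac{\phi s_n}{2p},\qquad\nu_\ell^\star=\frac{\phi(\bar s-s_\ell)}{2(1-p)}.$$
Then $|b_n^\star|\le0.77\theta^2$, $|\nu_\ell^\star|\le0.15\theta^2$ and $\sum_\ell\nu_\ell^\star=0$. Fix $\delta\in(0,0.1]$ and consider the box
$$|U_{n\ell}-U^0_{n\ell}|\le\theta^2,\qquad|b_n-b_n^\star|\le2\delta\theta^2,\qquad|\nu_\ell-\nu_\ell^\star|\le\delta\theta^2.$$

We use the Poincaré–Miranda theorem: a continuous map on a box has a zero if each component is nonpositive on the corresponding upper face and nonnegative on the lower face. We apply it to $(\mathbf U'-\mathbf U,F,E)$.

By (13), (15) and $NL=o(\sqrt M)$, uniformly on the box, $R_{n\ell}=o(\theta^2)$ for $n\ne\ell$ and $R_{nn}=o(1)$. In particular,
$$U'_{nn}=1+\psi(1)+b_n,\qquad\pi_{nn}=\sqrt M+O(\sqrt L).$$
For $n\ne\ell$, we have $|U'_{n\ell}-U^0_{n\ell}|\le\max\{|R_{n\ell}|+|\nu_\ell|,|b_n|\}$. Thus every entry of $\mathbf U'-\mathbf U^0$ is smaller than $\theta^2$ in absolute value, and $\mathbf U'-\mathbf U$ has the required signs.

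On the face $b_n=b_n^\star+2\delta\theta^2$, we have $b_n+\nu_\ell\ge b_n^\star+\nu_\ell^\star+\delta\theta^2$. Monotonicity, the choice of $\lambda$ and (14) give
$$F_n\le-p(b_n^\star+\delta\theta^2)+\frac\phi2s_n+o(\theta^2)=-p\delta\theta^2+o(\theta^2)<0.$$

On the face $\nu_\ell=\nu_\ell^\star+\delta\theta^2$, the function $E_\ell$ is largest when every $b_n$ equals $b_n^\star+2\delta\theta^2$. Using $\min\{x,y\}=x-(x-y)_+$, (13) and (14), we get
$$\begin{aligned}E_\ell&\le-\nu_\ell^\star-\delta\theta^2+p\Big(\frac{\phi\bar s}{2p}+\nu_\ell^\star+3\delta\theta^2\Big)-\frac\phi2s_\ell+o(\theta^2)\\&=-(1-3p)\delta\theta^2+o(\theta^2)<0.\end{aligned}$$
The same calculations give the opposite signs on the lower faces. In total, (14) is used for $4N$ deterministic choices of $(u_\ell)$.

A zero therefore exists. Its entries satisfy $|U_{n\ell}|=O(\sqrt L)=o(\sqrt M/N)$, so $\mathbf C$ is positive and Step 2 applies. The maximum of row $n$ is its diagonal entry,
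$$\frac1N+\frac{1+\psi(1)+b_n}{\sqrt M}.$$
Since $|b_n-b_n^\star|\le2\delta\theta^2$ and $\delta$ is arbitrary, part (a) follows.

### Part (b)

Condition on $\mathbf H$ and apply part (a) with $\theta=2\rho\sqrt M$. By the law of large numbers, the columns of $\mathbf H$ have empirical mean tending to $\mathbf 1/K$. Their empirical covariance tends to $\beta(\mathbf I-\mathbf 1\mathbf 1^\top/K)$ for some $\beta>0$. Hence whp, uniformly in $n$,
$$s_n=\frac{\theta^2}4\Big(\beta\big(\|\mathbf h_n\|^2-1/K\big)+o(1)\Big).$$
Every anchor exceeds every non-anchor in this score by at least $(\beta(1-q)/4-o(1))\theta^2$. The solution therefore reveals $\mathcal K$.

Finally, whp $\|\mathbf x_n\|^2=\|\mathbf v_n\|^2+o(\sqrt M)$ for all $n$. The variables $(\|\mathbf v_n\|^2-M)/\sqrt{2M}$ are i.i.d. and asymptotically standard Gaussian. Their maximum over the $K$ anchors is bounded in probability, while their maximum over the non-anchors tends to infinity. So whp the column of largest norm is not an anchor. ∎
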